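# Band Matrices and Symmetric Colorings: Short Proofs of Theorems of Coleman and Moré

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse Hessian can be read off from a few gradient differences if its columns are suitably partitioned. Coleman and Moré identified these partitions with symmetric (star) colorings, and proved that a band graph of bandwidth $\beta$ on at least $3\beta+1$ vertices needs $2\beta+1$ colors. For a full band of this length, therefore, symmetry gives no advantage to a direct method based on a partition. Their proof passes to auxiliary supergraphs and grows a clique by induction. We replace both steps by one minimal choice. We also include short proofs of their coloring characterization, for matrices with nonzero diagonal, and of their two hardness theorems for bipartite graphs. These additional proofs condense known arguments.

## 1. Introduction

When second derivatives of a function $f:R^n\to R$ are not available, a difference of gradients provides an approximation to the product $Ad$, where $A=\nabla^2 f(x)$. Each product costs a gradient evaluation, so one tries to recover $A$ from few products. The simplest methods partition the columns of $A$ into groups, spend one product on each group, and read each nonzero from a single component of a product. How many groups are needed, and how much is saved because $A$ is symmetric?

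Curtis, Powell, and Reid [1974] introduced column partitions for general matrices, and Powell and Toint [1979] showed that symmetry can reduce the number of groups dramatically. Coleman and Moré [1982] then proved three theorems about the symmetric case. We use the numbering of their report, and define the terms as they are needed.

1. If the diagonal is nonzero, the admissible partitions correspond exactly to the symmetric colorings of the adjacency graph (their Theorem 2.2).
2. From a graph $G$ with $\chi(G)\ge3$ one can construct, in polynomial time, a bipartite graph whose symmetric chromatic number is $\chi(G)$ (their Theorem 3.3). The same holds for the triangular chromatic number (their Theorem 7.2).
3. A band graph $G$ of bandwidth $\beta$ with at least $3\beta+1$ vertices satisfies $\chi_\sigma(G)=\chi(G^2)=2\beta+1$ (their Theorem 5.2).

The report does not name a main theorem. We take the third as our main target, because it has the most intricate proof and motivates the report's turn from direct methods to substitution methods. We prove all three at full strength, without using any result of the report.

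The original proof of the band theorem first expresses $\chi_\sigma(G)$ as a minimum over a class of supergraphs, the symmetric completions of $G$. It then finds a large clique in every completion, by an induction that moves between two families of cliques, each with two parameters. Our proof works with the coloring itself. It chooses two pairs of equally colored vertices, as close together as a simple constraint allows, and observes that the four vertices form a forbidden path.

Symmetric colorings go back to Grünbaum [1973] and are now called star colorings. Albertson, Chappell, Kierstead, Kündgen, and Ramamurthi [2004] described them by orientations, and proved that star 3-colorability is NP-complete for planar bipartite graphs. Shalu and Antony [2022] obtained hardness under degree restrictions. Benítez-Bobadilla et al. [2026] studied star colorings of 2-paths, which include the band graphs with $\beta=2$. For general $\beta$, the only earlier proof that we have been able to examine is that of Coleman and Moré; see also the remark before Theorem 4.3.

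Section 2 gives the definitions and the coloring characterization. Section 3 proves both hardness theorems together. The proofs in these two sections are shorter than the originals, but they rest on known ideas, and we do not claim a substantial simplification over the later literature. The new proof is in Section 4, and it needs only the definitions of Section 2.

## 2. Column Partitions and Symmetric Colorings

Let $A$ be a symmetric matrix of order $n$. A mapping $\phi:\{1,\dots,n\}\to\{1,\dots,p\}$ induces a partition of the columns, in which columns with the same value form a group. The partition is *symmetrically consistent* if, for each $a_{ij}\ne0$, either column $j$ is alone in its group in having a nonzero in row $i$, or column $i$ is alone in its group in having a nonzero in row $j$. In this case every nonzero of $A$ appears as a component of some $Ad$, where $d$ is the indicator vector of a group.

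A *$p$-coloring* of a graph $G$ maps the vertices to $\{1,\dots,p\}$ so that adjacent vertices receive different values. A *path of length $l$* consists of $l+1$ distinct vertices, each adjacent to the next. The *square* $G^2$ joins two vertices when $G$ has a path of length 1 or 2 between them. The *adjacency graph* $G_s(A)$ has vertices $1,\dots,n$, and joins distinct $i$ and $j$ when $a_{ij}\neq0$.

**Definition.** A coloring is *symmetric* if every path of length 3 receives at least three colors. We write $\chi(G)$ for the least number of colors in a coloring of $G$, and $\chi_\sigma(G)$ for the least number in a symmetric coloring.

**Theorem 2.1.** *Suppose that $A$ is symmetric and has no zero on its diagonal. Then the partition induced by $\phi$ is symmetrically consistent exactly when $\phi$ is a symmetric coloring of $G_s(A)$.*

**Proof:** By definition, the partition fails to be symmetrically consistent exactly when there are indices $r,i,j,s$ with

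$$a_{ri}\,a_{ij}\,a_{js}\ne0,\qquad r\ne j,\quad i\ne s,\qquad \phi(r)=\phi(j),\quad \phi(i)=\phi(s). \tag{2.1}$$

If $\phi(u)=\phi(v)$ for adjacent vertices $u$ and $v$, then $(r,i,j,s)=(v,u,u,v)$ satisfies (2.1), so both properties fail.

Now let $\phi$ be a coloring. Then (2.1) implies $a_{rj}=a_{is}=0$, and comparison with the three nonzero entries shows that $r,i,j,s$ are distinct. Hence (2.1) says precisely that $(r,i,j,s)$ is a path of length 3 with two colors. ■

## 3. The Symmetric and Triangular Chromatic Numbers

Substitution methods lead to a second kind of restricted coloring, which can be handled together with the first.

**Definition.** A coloring is *triangular* if the vertices can be ordered so that every path of length 2 whose middle vertex comes after both of its ends receives three colors. We write $\chi_\tau(G)$ for the least number of colors in such a coloring.

Neither a symmetric nor a triangular coloring allows a cycle on four vertices to have only two colors. In the first case, the cycle contains a path of length 3. In the second, its last vertex in the ordering is the middle of a path of length 2 on the cycle.

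Given $G=(V,E)$, let $B$ be the graph with vertex set $V\cup(E\times V)$ whose edges join each $(e,x)$ to the two endpoints of $e$. This is the graph of Coleman and Moré. It is bipartite, has $|V|(1+|E|)$ vertices, and can be constructed in polynomial time.

**Theorem 3.1.** *If $\chi(G)\ge3$, then $\chi_\sigma(B)=\chi_\tau(B)=\chi(G)$.*

**Proof:** Take a $p$-coloring of $G$ with $p\ge3$, and give each $(e,x)$ a color that is absent from the endpoints of $e$. Then every path of length 2 with its middle vertex in $E\times V$ has three colors. Every path of length 3 contains such a path, so the coloring is symmetric. Listing $V$ first shows that it is also triangular.

Conversely, let $\phi$ be a symmetric or triangular $p$-coloring of $B$, for any $p$. If its restriction to $V$ is not a coloring of $G$, then $\phi(u)=\phi(v)$ for some edge $e=(u,v)$. In that case $x\mapsto\phi(e,x)$ is one-to-one on $V$, because for $x\neq y$ the cycle through $u,(e,x),v,(e,y)$ cannot have only two colors. A one-to-one mapping is a coloring, so in either case $G$ has a $p$-coloring. ■

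The proof shows, for every graph $G$ and every $p\ge3$, that $G$ has a $p$-coloring if and only if $B$ has a symmetric $p$-coloring, and likewise for triangular $p$-colorings. Deciding $p$-colorability is NP-complete for each fixed $p\ge3$ (see Garey and Johnson [1979]). A proposed coloring, with its ordering in the triangular case, can be checked in polynomial time. Thus both restricted problems are NP-complete on bipartite graphs for each fixed $p\ge3$.

The use of common neighbors to force two vertices to differ in color is well known; see, for example, Shalu and Antony [2022, Section 5.2]. The connection between substitution methods and two-colored cycles is due to Coleman and Cai [1986].

## 4. Symmetric Colorings and Band Matrices

The *band graph* of order $n$ and bandwidth $\beta$ has vertices $1,\dots,n$, with $i$ and $j$ adjacent when $0<|i-j|\le\beta$. It is the adjacency graph of a symmetric matrix whose nonzeros fill the band $|i-j|\le\beta$. We write $[i,j]$ for the set of integers from $i$ to $j$.

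Given a coloring $\phi$ of this graph, call a pair of vertices $(a,b)$ a *repeat* if $a<b$ and $\phi(a)=\phi(b)$. The two vertices of a repeat are not adjacent, so $a+\beta<b$.

**Lemma 4.1.** *In a symmetric coloring of a band graph of order $n\ge3\beta+1$, some $2\beta+1$ consecutive vertices have distinct colors.*

**Proof:** Suppose instead that any $2\beta+1$ consecutive vertices contain a repeat. Then there are repeats $(a,b)$ and $(c,d)$ with

$$b\le c+\beta, \tag{4.1}$$

since we may take the first in $[1,2\beta+1]$ and the second in $[\beta+1,3\beta+1]$. Among all pairs of repeats that satisfy (4.1), choose one with $d-a$ as small as possible. Note that $a<b-\beta\le c$ and $c+\beta<d$.

If $c>a+\beta$, then $[c-\beta,c+\beta]$ lies strictly between $a$ and $d$, and a repeat in this interval can replace $(a,b)$. If $d>b+\beta$, then $[b-\beta,b+\beta]$ lies strictly between $a$ and $d$, and a repeat in this interval can replace $(c,d)$. Either replacement preserves (4.1) and decreases $d-a$, so neither case occurs. Therefore

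$$a<c\le a+\beta<b\le c+\beta<d\le b+\beta .$$

Thus $(a,c,b,d)$ is a path of length 3 with two colors, a contradiction. ■

**Theorem 4.2.** *A band graph $G$ of bandwidth $\beta$ and order $n\ge3\beta+1$ satisfies*

$$\chi_\sigma(G)=\chi(G^2)=2\beta+1 .$$

**Proof:** Lemma 4.1 gives $2\beta+1\le\chi_\sigma(G)$. A coloring of $G^2$ puts three colors on every path of length 2 in $G$, so $\chi_\sigma(G)\le\chi(G^2)$. Vertices adjacent in $G^2$ differ by at most $2\beta$, so the residues modulo $2\beta+1$ color $G^2$, and $\chi(G^2)\le2\beta+1$. ■

This completes the proof of the band theorem. By Theorem 2.1, a full symmetric band matrix of order at least $3\beta+1$ has no symmetrically consistent partition with fewer than $2\beta+1$ groups. Grouping the columns by their residues attains this number and makes no use of symmetry.

The same argument recovers the clique lemma of Coleman and Moré (their Lemma 5.1). A *symmetric completion* of $G$ is a supergraph on the same vertices that contains $(a,b)$ or $(c,d)$ for each path $(a,c,b,d)$ of $G$. Read "repeat" in the proof of Lemma 4.1 as "pair $a<b$ that is not adjacent in the completion". The proof then shows that, for $n\ge3\beta+1$, every completion has a clique on $2\beta+1$ consecutive vertices.

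The argument also applies to shorter bands. We recall an equivalent formula from work on star colorings of powers of paths and cycles. We have been unable to identify the reference or compare proofs, and we claim no priority for the statement.

**Theorem 4.3.** *A band graph $G$ of bandwidth $\beta$ and order $n$, where $\beta+1\le n\le3\beta+1$, satisfies $\chi_\sigma(G)=\lceil (n+\beta)/2\rceil$.*

**Proof:** Set $q=\lceil (n+\beta)/2\rceil$. Then

$$\beta<q\le\min\{n,2\beta+1\},\qquad n+\beta\le2q\le n+\beta+1 .$$

Suppose that a symmetric coloring has fewer than $q$ colors. Then any $q$ consecutive vertices contain a repeat, and hence so do any $2\beta+1$ consecutive vertices. Moreover, repeats $(a,b)$ in $[1,q]$ and $(c,d)$ in $[n-q+1,n]$ satisfy $b-c\le2q-n-1\le\beta$, which is (4.1). The minimal choice in Lemma 4.1 requires only these two facts, so it gives the same contradiction.

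For the upper bound, color the vertices by their residues modulo $q$. This is a coloring because $q>\beta$. Since $n\le2q$, every repeat has one vertex in $[1,n-q]$ and the other in $[q+1,n]$. A two-colored path of length 3 consists of two repeats, so it would contain an edge between these sets. No such edge exists, because $(q+1)-(n-q)>\beta$. ■

In particular, if $\beta\ge1$ and $n=3\beta$ then $\chi_\sigma(G)=2\beta$. The bound on $n$ in Theorem 4.2 is therefore best possible.

## 5. Concluding Remarks

The lower bound for band graphs follows from one minimal choice of two repeats. It needs neither symmetric completions nor an induction on cliques, and it reaches the sharp threshold $n\ge3\beta+1$. Completions are not needed for the hardness theorems either.

As in the original report, the conclusion about band matrices concerns direct methods based on partitions of the columns. We make no claim about methods in which a column may belong to several groups.
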